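# A Sum-of-Squares Threshold in the Weight for Random Instances of Weighted $d$-CNF Satisfiability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Gao's random model of weighted $d$-CNF satisfiability. Each set of $d$ out of $n$ variables carries, with probability $p=\Delta/n^{d-1}$, a random clause containing a negated literal. The task is to find a satisfying assignment of weight exactly $k$ or to certify that there is none. Gao gave a polynomial-time algorithm for constant $k$ and $\Delta=c\log n$. We determine how far $k$ can grow before sum-of-squares reasoning breaks down.

Fix $d\ge3$ and $c>0$, and let $c\log n\le\Delta\le n^{1/500}$. There are constants $\gamma,\gamma'>0$ such that the following holds with high probability. If $\min(k,n-k)\ge n/(d-1)-\gamma n/\sqrt\Delta$, the instance has no solution, but every sum-of-squares refutation has degree greater than $n/\Delta^{403}$. If $\min(k,n-k)<n/(d-1)-\gamma' n/\sqrt\Delta$, a polynomial-time algorithm that never errs solves the instance. The lower bound includes weights at which the clauses support no pairwise independent distribution with the required bias.

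## 1 Introduction

The problem WEIGHTED $d$-SAT asks whether a $d$-CNF formula has a satisfying assignment of weight $k$, that is, one with exactly $k$ variables set to TRUE. It is a basic W[1]-complete problem [6].

Random instances have long been used to locate the point at which an algorithmic method stops working. Gao [8] studied a random model $\mathcal F^{n,p}_{k,d}$ of WEIGHTED $d$-SAT with $p=c\log n/n^{d-1}$. His algorithm W-SAT finds a solution, certifies that none exists, or gives up. For constant $k$ it gives up with probability $o(1)$. He extended the algorithm to weight $k\log n$ (MINI-WEIGHTED $d$-SAT) when $c>k(2^d-1)(d-1)!$, and suggested that this variant is where hard instances should be expected.

In this work we ask how large the weight can be. For large $k$ the answer is almost always "no", so the difficulty lies in certifying it. We measure this difficulty in the sum-of-squares (SOS) proof system. Our main result is the following.

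**Theorem 1.** *For all $d\ge3$ and $c>0$ there is $\gamma>0$ such that the following holds with high probability when $p=\Delta/n^{d-1}$ and $c\log n\le\Delta\le n^{1/500}$. For every integer $k$ with*
$$\min(k,n-k)\ \ge\ \frac n{d-1}-\frac{\gamma n}{\sqrt\Delta},$$
*the instance $(\mathcal F^{n,p}_{k,d},k)$ has no solution and no SOS refutation of degree at most $n/\Delta^{403}$.*

The range of weights is matched by an algorithm, up to the value of $\gamma$.

**Theorem 2.** *For the same $d$, $c$ and $p$, there are a constant $\gamma'=\gamma'(d,c)$ and a polynomial-time algorithm, which is given $p$, with the following properties. It never returns a wrong answer. With high probability it solves $(\mathcal F^{n,p}_{k,d},k)$ for every $k$ with*
$$\min(k,n-k)\ <\ \frac n{d-1}-\frac{\gamma' n}{\sqrt\Delta}.$$

At Gao's density, therefore, tractability extends from constant weight to weight $n/(d-1)-O(n/\sqrt{\log n})$. In particular, MINI-WEIGHTED $d$-SAT is typically easy for every $c>0$. After a further $O(n/\sqrt{\log n})$ in the weight, SOS needs degree $n/\mathrm{polylog}\,n$.

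The closest earlier lower bounds rest on pairwise independence [3, 4, 11]. Ghazi and Lee [9] obtained SOS solutions of value $n/(d-1)$ for vertex cover in random $d$-uniform hypergraphs when $d-1$ is a prime power. Chan, d'Orsi and Xu [5] proved lower bounds from biased pairwise independent distributions, and gave spectral refutations for a fixed bias at which no such distribution exists. These results account for the leading term $n/(d-1)$, but their lower bounds do not impose the weight as an equation. Kothari, O'Donnell and Schramm [12] did impose it, for $k=n/2\pm O(\sqrt n)$. For ordinary random 3-SAT, Hsieh, Mohanty and Xu [10] refute weights at distance $n/\sqrt\Delta$ from $n/2$, up to polylogarithmic factors.

Theorem 1 has a weaker dependence of the degree on $\Delta$ than [5, 11, 12], but it goes beyond pairwise independence. The clause $\bar x\vee y_1\vee\dots\vee y_{d-1}$ implies $x(y_1+\dots+y_{d-1}-1)\ge0$. Hence it supports no pairwise independent distribution with a common marginal strictly between $0$ and $1/(d-1)$. Theorem 1 enters this range, with the weight imposed exactly. For $d=3$ it widens the interval of [12] from $n/2\pm O(\sqrt n)$ to $n/2\pm\Theta(n/\sqrt\Delta)$. SOS lower bounds without pairwise independence are known for other sparse problems, such as independent set [13], through random matrix estimates. Our lower bound needs no such estimates.

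Section 2 contains the definitions. Section 3 constructs a system of local distributions, and Section 4 shows that it defeats SOS. Section 5 presents the algorithm, and Section 6 discusses consequences and open questions. The probabilistic analysis of the algorithm is in Appendix A.

## 2 Preliminaries and the Random Model

### 2.1 The Random Model

**Definition 2.1** ([8]). To generate $\mathcal F=\mathcal F^{n,p}_{k,d}$, select each $d$-subset of $\{x_1,\dots,x_n\}$ independently with probability $p$. On each selected subset place one clause, chosen uniformly from the $2^d-1$ clauses with at least one negated literal.

The distribution of $\mathcal F$ does not depend on $k$. Throughout, $d$, $c$ and $\Delta$ are as in Theorem 1, $n$ is sufficiently large, and logarithms are natural. Implied constants may depend on $d$ and $c$. "With high probability" means with probability $1-o(1)$.

### 2.2 Sum-of-Squares Refutations

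Identify TRUE with $1$ and $\bar x$ with $1-x$. The **axioms** of $(\mathcal F,k)$ are the polynomial $\sum_i x_i-k$ and the polynomials $\prod_{\ell\in C}(1-\ell)$ for $C\in\mathcal F$.

**Definition 2.2.** An **SOS refutation of degree $2r$** is an identity
$$-1=\sum_i F_i^2+\sum_{G\text{ an axiom}}F_G\,G$$
valid on $\{0,1\}^n$, in which $\deg F_i\le r$ and $\deg F_G+\deg G\le2r$.

### 2.3 Networks

A **network** is a finite multigraph without loops, with the following data. Every node has a random **state** from a finite set, each value having positive probability. Every edge $e$ has a function $h_e\ge-1$ of the states of its two ends. We write $\mathbb E$ for expectation when the states of different nodes are independent.

For an edge set $H$, let $h_H=\prod_{e\in H}h_e$ and let $V(H)$ be the set of nodes that $H$ touches. For a node set $R$, let $E(R)$ be the set of edges with both ends in $R$. A **thread** is a path whose two end nodes are allowed to coincide. Two parallel edges count as a cycle.

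**Definition 2.3.** A network is **nilpotent** if:

1. averaging any $h_e$ over the state of either end gives zero;
2. for every thread $P$ with seven edges, averaging $h_P$ over the states of its six inner nodes gives zero; and
3. $\mathbb E\,h_P=0$ for every cycle $P$.

Put $\eta=1/100$. A network is **$M$-sparse** if $|E(R)|\le(1+\eta)|R|$ whenever $|R|\le M$.

## 3 A Nilpotent Network for Instances of $\mathcal F^{n,p}_{k,d}$

Let $\kappa=\kappa(d)>0$ be a small constant, to be fixed in Lemma 3.2, and put
$$D=\lceil6\Delta+3\log n\rceil=\Theta(\Delta),\qquad \varepsilon=\frac\kappa{\sqrt D},\qquad\beta=\frac1{d-1}-\varepsilon .$$
In this section $\mathcal F$ is any $d$-CNF formula in which each variable occurs in at most $D$ clauses, and
$$\min(k,n-k)\ge\Big(\frac1{d-1}-\frac\varepsilon2\Big)n. \tag{1}$$

### 3.1 General Idea

Following [12], we enforce the weight locally: we divide the variables into blocks and prescribe the weight of each block. In each clause we use a distribution in which every literal is "active" with probability $\beta$, at least one literal is always active, and active literals are true. Since $\beta<1/(d-1)$, this forces correlations of order $\varepsilon$ between literals. Left alone, they would propagate along paths of any length.

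We cancel them with auxiliary random variables. Each occurrence $e$ of a literal receives two functions $\phi_e$ and $\psi_e$. Every correlation across a clause will have a factor $\psi_e$ at one end, and $\psi_e$ will be orthogonal to the functions of all other occurrences in its block. Hence no correlation crosses three consecutive clauses. The auxiliary variables have size of order $\sqrt D$ and enter the clause distribution multiplied by $\varepsilon$. This is why we can afford $\varepsilon$ of order $1/\sqrt D$.

### 3.2 Details of the Construction

Fix, independently of $\mathcal F$, a partition of the variables into **blocks** of size between $D$ and $2D$. The nodes of our network $\Gamma$ are the blocks and the clauses. Each occurrence of a literal $\ell_e$ in a clause gives an edge $e$ from that clause to the block containing the variable. The maximum degree is at most $2D^2$.

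**States of the blocks.** Round the numbers $k|B|/n$ up or down to integers $k_B$ with sum $k$. By (1) and $1/D\le\varepsilon/2$, we have $\beta\le k_B/|B|\le1-\beta$. The state of a block $B$ consists of the following random variables, where $e$ and $f$ range over the edges at $B$.

1. A uniformly random assignment of weight $k_B$ to the variables of $B$.
2. Bits $a_e$. If $\ell_e=0$ then $a_e=0$. If $\ell_e=1$ then $a_e=1$ with probability $\beta/\mathbb P\{\ell_e=1\}$, independently for different $e$. Thus $\mathbb E a_e=\beta$. Write $\chi_e=a_e-\beta$ and $\Sigma_{ef}=\mathbb E\chi_e\chi_f$.
3. A copy $(\chi'_e)$ of the vector $(\chi_e)$, independent of the above.
4. A vector $(w_e)$, independent of all the above, with $w_e=\pm\sqrt D$, $\mathbb Ew_e=0$, and $\mathbb Ew_ew_f=-\Sigma_{ef}$ for $e\ne f$.

We check that the vector in item 4 exists. For $e\neq f$, the number $|\Sigma_{ef}|$ is at most the absolute covariance of the two underlying variables. This is at most $1/4$ if they are equal, and at most $1/(4(|B|-1))$ otherwise. Hence $\sum_{f\ne e}|\Sigma_{ef}|\le D/2$.

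The matrix with unit diagonal and off-diagonal entries $\sin(-\pi\Sigma_{ef}/(2D))$ is therefore strictly diagonally dominant. It is the covariance matrix of a centered Gaussian vector $(\xi_e)$. The signs of two standard Gaussians with correlation $\varrho$ have correlation $\frac2\pi\arcsin\varrho$, so we can take $w_e=\sqrt D\,\mathrm{sign}(\xi_e)$.

Now define
$$g_e=\sqrt3\,\chi'_e,\qquad u_e=\frac{2}{\sqrt3\,\beta}\,a_e(\chi'_e+w_e),$$
$$\phi_e=\chi_e+g_e,\qquad\psi_e=\chi_e-g_e+u_e .$$
The **message** on $e$ is $s_e=(a_e,g_e,u_e)$, and $\pi_e$ denotes its distribution. Note that $\chi_e$, $\phi_e$ and $\psi_e$ are functions of $s_e$ with mean zero. Moreover,
$$\mathbb E[g_e\mid a_e]=\mathbb E[u_e\mid a_e]=0,\qquad u_e=0\text{ if }a_e=0,\qquad|g_e|\le2,\qquad|u_e|\le3d\sqrt D. \tag{2}$$

**Lemma 3.1.** *For distinct edges $e,f$ at the same block, $\mathbb E\psi_e\phi_f=\mathbb E\psi_e\psi_f=0$.*

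*Proof.* By independence, $\chi_e$ is orthogonal to $g_f$ and $u_f$. Also $\mathbb Eg_eg_f=3\Sigma_{ef}$ and $\mathbb Eu_eg_f=2\Sigma_{ef}$. Finally $\mathbb Eu_eu_f=0$, because $\mathbb E(\chi'_e+w_e)(\chi'_f+w_f)=0$. The same statements hold with $e$ and $f$ exchanged. Therefore
$$\mathbb E\psi_e\phi_f=(1-3+2)\Sigma_{ef}=0,\qquad\mathbb E\psi_e\psi_f=(1+3-2-2)\Sigma_{ef}=0.\qquad\blacksquare$$

**States of the clauses.** Number the edges at a clause $C$ by $1,\dots,d$. The state of $C$ is a $d$-tuple of messages with the distribution $\nu_C$ of the next lemma. Put
$$\theta=-\frac{\varepsilon}{\beta^2(1-\beta)}.$$

**Lemma 3.2.** *If $\kappa$ is small enough, there is a distribution $\nu_C$ on tuples $(s_1,\dots,s_d)$, with marginals $\pi_1,\dots,\pi_d$, such that:*

1. *some $a_i$ always equals $1$; and*
2. *for $i\ne j$, the pair $(s_i,s_j)$ has density $1+\frac\theta2(\phi_i\psi_j+\psi_i\phi_j)$ with respect to $\pi_i\times\pi_j$.*

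*Proof.* Let $q=(d\beta-1)/(d-1)$. Let $a\in\{0,1\}^d$ be the all-ones vector with probability $q$, and each unit vector with probability $\beta-q$. These probabilities sum to one and are bounded away from zero. (The case $\varepsilon=0$ appears in [9].)

Each $a_i$ has mean $\beta$, and $\mathbb P\{a_i=a_j=1\}=q=\beta^2-\varepsilon(1-\beta)$. So $(a_i,a_j)$ has density $1+\theta\chi_i\chi_j$ with respect to two independent bits of mean $\beta$.

Given $a$, draw the pairs $(g_i,u_i)$ independently, each from $\pi_i$ conditioned on $a_i$. Call the resulting distribution $\nu$. Define $\nu_C$ to have density
$$Z=1+\frac\theta2\,\tau(a)\sum_iu_i+\frac\theta2\sum_{i<j}\frac{u_ig_j+g_iu_j-2g_ig_j}{1+\theta\chi_i\chi_j}$$
with respect to $\nu$. Here $\tau=\beta^2(1-\beta)/q$ on the all-ones vector, and $\tau=-\beta^2(1-\beta)/(\beta-q)$ on unit vectors. By (2), $|Z-1|$ is at most $\varepsilon\sqrt D=\kappa$ times a constant depending only on $d$. Fix $\kappa$ so that $Z>0$.

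Under $\nu_C$, the density of $(s_i,s_j)$ with respect to $\pi_i\times\pi_j$ is
$$(1+\theta\chi_i\chi_j)\,\mathbb E_\nu[Z\mid s_i,s_j].$$
By (2), every term of $Z$ containing $g_l$ or $u_l$ with $l\notin\{i,j\}$ averages to zero.

The term $\tau(a)u_i$ vanishes unless $a_i=1$, and then $a_j$ determines $a$. If $a_j=1$, then $a$ is the all-ones vector and $1+\theta\chi_i\chi_j=q/\beta^2$. If $a_j=0$, then $a$ is a unit vector and $1+\theta\chi_i\chi_j=(\beta-q)/(\beta(1-\beta))$. In both cases $(1+\theta\chi_i\chi_j)\tau(a)=\chi_j$. The term $\tau(a)u_j$ is symmetric. The density is thus
$$1+\theta\chi_i\chi_j+\frac\theta2\big(u_i\chi_j+\chi_iu_j+u_ig_j+g_iu_j-2g_ig_j\big)=1+\frac\theta2(\phi_i\psi_j+\psi_i\phi_j).$$
Since $\phi_j$ and $\psi_j$ have mean zero, $\nu_C$ has total mass one and $i$-th marginal $\pi_i$. Property 1 is inherited from $\nu$. $\blacksquare$

**Functions on the edges.** Let $s_e$ be the message of the block on $e$, and $s'_e$ that of the clause. Set
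$$h_e=\frac{\mathbf 1\{s_e=s'_e\}}{\pi_e(s_e)}-1 .$$

### 3.3 Correctness of the Construction

**Proposition 3.1.** *The network $\Gamma$ is nilpotent.*

*Proof.* Condition 1 holds because $s_e$ and $s'_e$ both have distribution $\pi_e$. By Lemma 3.2, if $e\ne f$ meet at a clause, then averaging $h_eh_f$ over the state of that clause gives
$$\frac\theta2(\phi_e\psi_f+\psi_e\phi_f), \tag{3}$$
evaluated at the messages of the blocks.

The six inner nodes of a thread with seven edges include five consecutive nodes $C_1,B_1,C_2,B_2,C_3$, where the $C_i$ are clauses. Average over $C_1,C_2,C_3$ using (3), and expand the product. In each term, $C_2$ contributes a factor $\psi_e$ at $B_1$ or at $B_2$. The only other factor depending on that block is $\phi_f$ or $\psi_f$, where $f$ is the other edge of the thread there. By Lemma 3.1 the term averages to zero. This proves condition 2.

For a cycle, average over all its clauses and expand. Each term again contains some $\psi_e$, together with exactly one other factor at the same block, belonging to a different edge. This proves condition 3. $\blacksquare$

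## 4 Sum-of-Squares Fails With High Probability

For any network, let $\mathcal V_r$ be the linear span of the functions that depend on the states of at most $r$ nodes. Most of this section is spent on the following statement.

**Proposition 4.1.** *Consider a nilpotent, $M$-sparse network of maximum degree at most $Q$, where $Q\ge1$, and an integer $1\le r\le M/(10^5Q)$. There is a linear functional $\tilde{\mathbb E}$ on functions of the states such that:*

1. *$\tilde{\mathbb E}1=1$;*
2. *$\tilde{\mathbb E}[FG]=0$ whenever $F\in\mathcal V_{2r}$, the function $G$ depends only on a set $R$ of at most $Q+1$ nodes, and $G\prod_{e\in E(R)}(1+h_e)$ is identically zero; and*
3. *$\tilde{\mathbb E}[F^2]\ge0$ for all $F\in\mathcal V_r$.*

*Proof.* For $0\le t\le1$ define
$$\tilde{\mathbb E}_t[F]=\sum_{H:\ |H|\le M/2}t^{|H|}\,\mathbb E[Fh_H],$$
and let $\tilde{\mathbb E}=\tilde{\mathbb E}_1$. Note that $\tilde{\mathbb E}_0=\mathbb E$.

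Sums over small subgraphs, and the closed sets used below, follow [3, 4, 11]. We obtain positivity differently, by showing that the associated bilinear form never becomes singular as $t$ increases in $[0,1)$. A deformation of this kind is familiar from applications of the Ihara–Bass formula, for example [7].

Call an edge set $H$ **$T$-live**, for a node set $T$, if it has none of the following:

- a node of degree one outside $T$;
- a thread with seven edges whose inner nodes are outside $T$ and have degree two in $H$;
- a component that is a cycle disjoint from $T$.

By nilpotency, if $H$ is not $T$-live, then $h_H$ averages to zero over the states outside $T$.

**Lemma 4.1.** *If $H$ is $T$-live, then*
$$|H|\le18\big(|H|-|V(H)\setminus T|\big). \tag{4}$$
*If in addition $|H|\le M/2$, then $|H|\le22|T|$.*

*Proof.* Let $N$ consist of the nodes of $H$ that lie in $T$ or have degree at least three. These nodes cut $H$ into some number $m$ of threads, each with at most six edges. A thread has one more edge than it has inner nodes, so $|H|-|V(H)\setminus T|=m-|N\setminus T|$. Counting ends of threads gives $3|N\setminus T|\le2m$. Hence $m-|N\setminus T|\ge m/3\ge|H|/18$, which is (4).

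If $|H|\le M/2$, sparsity gives $|H|-|V(H)|\le\eta|H|$. Then (4) gives $|H|\le0.18|H|+18|T|$, and so $|H|\le22|T|$. $\blacksquare$

Taking $T=\emptyset$ proves property 1. Next, for a node set $R$, put
$$\rho_R=\prod_{e\in E(R)}(1+th_e),\qquad \Pi_RF=\sum_{\substack{H\cap E(R)=\emptyset\\|H|\le M/4}}t^{|H|}\,\mathbb E[Fh_H\mid\text{the states in }R].$$
Suppose that $F$ depends only on $T$, that $G$ depends only on $R$, and that $|R|+|T|\le M/100$. We claim that
$$\tilde{\mathbb E}_t[FG]=\mathbb E[\rho_R\,G\,\Pi_RF]. \tag{5}$$
When expanded, the right side is the sum of $t^{|H|}\mathbb E[FGh_H]$ over all $H$ with $|H\setminus E(R)|\le M/4$. All these terms occur on the left, since $|E(R)|\le M/4$. Conversely, in a nonzero term on the left, $H\setminus E(R)$ is $(R\cup T)$-live. By Lemma 4.1 it has at most $22M/100<M/4$ edges. This proves (5). Property 2 follows by taking $t=1$ and using linearity in $F$.

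Call $R$ **closed** if
$$|E(R\cup W)|-|E(R)|\le(1+2\eta)|W|$$
for every $W$ disjoint from $R$ with $|R\cup W|\le M$. Every set $R_0$ with $|R_0|\le M$ lies in a closed set of size at most $102|R_0|$. To see this, choose $R\supseteq R_0$ with $|R|\le M$ to maximize $|E(R)|-(1+2\eta)|R|$. Then $R$ is closed. The maximum is at least $-(1+2\eta)|R_0|$, and by sparsity it is at most $-\eta|R|$. This gives the size bound.

**Lemma 4.2.** *Let $R$ be closed, with $|R|\le M/2$. Let $H$ be $(R\cup T)$-live and disjoint from $E(R)$, with $|H|\le M/4$. Then $|V(H)\cap R|\le|T\setminus R|$. If $T\subseteq R$, then $H$ is empty.*

*Proof.* Delete the nodes of $R$ from the graph $(V(H),H)$, and let $W$ be the node set of a component of what remains. Let $H_W$ be the set of edges of $H$ touching $W$. As $W$ varies, these nonempty sets partition $H$.

Let $b$ be the number of edges of $H_W$ touching $R$, and put $j=|T\cap W|$ and $y=|H_W|-|W|$. Since $W$ is connected, $y\ge b-1$.

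The set $H_W$ is $(R\cup T)$-live, because its nodes outside $R$ have the same degrees as in $H$. By (4),
$$1\le|H_W|\le18(y+j).$$
Since $|W|\le M/2$ and $R$ is closed, $|H_W|\le(1+2\eta)|W|$. It follows that
$$y\le2\eta|H_W|\le0.36(y+j).$$
As $y+j>0$, we get $j\ge1$ and $j>y$. Hence $b\le j$. Summing over the components proves the first claim. If $T\subseteq R$, then $j\ge1$ is impossible, so there is no component. $\blacksquare$

**Lemma 4.3.** *Let $0\le t<1$. For every nonzero $F\in\mathcal V_r$ there is $G\in\mathcal V_r$ with $\tilde{\mathbb E}_t[FG]>0$.*

*Proof.* Write $F=\sum_{|T|\le r}F_T$ for the orthogonal (Efron–Stein) decomposition under $\mathbb E$. Here $F_T$ depends only on $T$ and averages to zero over the state of any one node of $T$. Choose $S$ of maximum size with $F_S\ne0$.

Let $R$ be a closed set containing $S$ and all neighbors of $S$, with $|R|\le102(Q+1)r$. Then $|R|+r\le M/100$. Put $G=\Pi_RF$.

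A nonzero term of $\Pi_RF_T$ comes from an $(R\cup T)$-live set $H$. It depends only on the nodes in
$$T'=(T\cap R)\cup(V(H)\cap R).$$
By Lemma 4.2, $|T'|\le|T|$. Hence $G\in\mathcal V_r$.

We next show that $G\ne0$. If $T\subseteq R$, Lemma 4.2 gives $\Pi_RF_T=F_T$. Suppose that $T\not\subseteq R$ and $F_T\neq0$. Every edge at $S$ belongs to $E(R)$, so $H$ does not touch $S$. Therefore
$$|T'\cap S|\le|T\cap R|<|T|\le|S|.$$
Each term of $\Pi_RF_T$ thus misses a node of $S$ and is orthogonal to $F_S$. Altogether $\mathbb E[GF_S]=\mathbb E[F_S^2]>0$.

Finally, $\rho_R$ is strictly positive because $t<1$. Applying (5) to each $F_T$ gives $\tilde{\mathbb E}_t[FG]=\mathbb E[\rho_RG^2]>0$. $\blacksquare$

We return to the proof of Proposition 4.1. The symmetric bilinear form $(F,G)\mapsto\tilde{\mathbb E}_t[FG]$ on the finite-dimensional space $\mathcal V_r$ depends continuously on $t$. It is positive definite at $t=0$, and by Lemma 4.3 it has no zero eigenvalue for $t<1$. It is therefore positive definite for all $t<1$, and positive semidefinite at $t=1$. This is property 3. $\blacksquare$

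It remains to verify the hypotheses for the random formula.

**Lemma 4.4.** *With high probability, every variable of $\mathcal F^{n,p}_{k,d}$ occurs in at most $D$ clauses, and $\Gamma$ is $M$-sparse for $M=n/D^{400}$.*

*Proof.* The number of clauses containing a given variable is binomial with mean at most $\Delta$. It reaches $D$ with probability at most $(\mathrm e\Delta/D)^D\le2^{-D}\le n^{-2}$. This proves the first claim.

Consider sets of $v\le M$ nodes, consisting of $i$ blocks and $j$ clauses. There are at most $n^i/i!$ choices for the blocks, and they cover at most $2Dv\le n$ variables. The expected number of clauses with exactly $l$ variables in these blocks is at most
$$(2Dv)^ln^{d-l}p=\Delta n\,(2Dv/n)^l .$$
Each clause has $d+1$ possible values of $l$. In a violating set, these values sum to more than $(1+\eta)v$. By independence of the $d$-subsets, the expected number of violating sets of size $v$ is at most
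$$\sum_{i+j=v}\frac{n^i}{i!}\,\frac{((d+1)\Delta n)^j}{j!}\Big(\frac{2Dv}n\Big)^{(1+\eta)v}\le\Big(4\mathrm e(d+2)D^3\Big(\frac vn\Big)^{\eta}\Big)^v\le\Big(\frac{4\mathrm e(d+2)}D\Big)^v .$$
The sum over $v\ge1$ is $o(1)$. $\blacksquare$

**Proof of Theorem 1.** Since $D=\Theta(\Delta)$, we can choose $\gamma>0$ so that every $k$ in the theorem satisfies (1).

Such a $k$ is at least $n/d$. An assignment of weight $k$ fails if some $d$ of its true variables carry the all-negative clause. So it satisfies $\mathcal F$ with probability at most
$$\big(1-p/(2^d-1)\big)^{\binom kd}=\exp(-\Omega(\Delta n)).$$
By a union bound over all $2^n$ assignments, with high probability none of these instances has a solution.

Now assume the conclusions of Lemma 4.4, which do not depend on $k$. By Proposition 3.1, we may apply Proposition 4.1 to $\Gamma$ with $Q=2D^2$ and
$$r=\big\lfloor M/(10^5Q)\big\rfloor=\Theta(n/\Delta^{402})\ge n/\Delta^{403}.$$
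The states of the blocks determine an assignment to $x_1,\dots,x_n$. A polynomial of degree $j$ thereby becomes an element of $\mathcal V_j$.

The weight axiom becomes the zero function, because $\sum_Bk_B=k$. For the axiom of a clause $C$, let $R$ consist of $C$ and its neighbors. If $\prod_{e\in E(R)}(1+h_e)\ne0$, then the messages of $C$ agree with those of its blocks. By Lemma 3.2 some $a_e$ equals $1$, so $\ell_e=1$ and the axiom vanishes. Thus property 2 of Proposition 4.1 applies to every clause axiom.

Applying $\tilde{\mathbb E}$ to a refutation of degree $2r$ would give $-1\ge0$. Hence no such refutation exists. $\blacksquare$

## 5 A Polynomial-Time Algorithm for the Other Weights

### 5.1 General Idea

An **$x$-clause** is a clause whose only negated literal is $\bar x$. W-SAT sets $x$ to FALSE when it has $k$ such clauses that are otherwise disjoint. This test is useless once $k$ exceeds the maximum degree.

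We instead set $x$ to FALSE whenever it has more than about half the expected number of $x$-clauses. We justify this by an eigenvalue bound, as in the spectral certificates of [5, 10]. The remaining variables split into small components, as in [1, 8], and we finish in the same way as W-SAT.

### 5.2 Details of the Algorithm

Define $n\times n$ matrices $A$ and $A'$ with zero diagonal. For $x\ne y$, let $A_{xy}$ count the $x$-clauses containing $y$, and let $A'_{xy}$ count the all-negative clauses containing both $\bar x$ and $\bar y$. Let $J$ be the all-ones matrix. Put
$$\lambda=\Big\lfloor\binom{n-1}{d-1}\frac p{2^d-1}\Big\rfloor=\Theta(\Delta),\qquad\mu=\frac{(d-1)\lambda}n,\qquad\sigma=\lceil K\sqrt\Delta\rceil,\qquad k_0=\frac n{d-1}-\frac{8d\sigma}\mu,$$
where $K=K(d,c)$ is the constant of Lemma A.1.

A variable $x$ is **light** if there are at most $\lambda/2$ $x$-clauses, and **heavy** otherwise. The **light graph** joins two light variables when they occur in a common clause. The algorithm tests three conditions, where $\|\cdot\|$ is the spectral norm:

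- **(a)** $\|A-\mu J\|\le\sigma$, $\|A'-\mu J\|\le\sigma$, and $\sigma\le\lambda/8$.
- **(b)** For every $x$, at most $\lambda/4$ of the $x$-clauses contain a light variable positively.
- **(c)** Every component of the light graph has at most $\log n$ variables.

**Algorithm 1.**

1. Unless (a), (b) and (c) hold and $\min(k,n-k)<k_0$, return FAILURE.
2. Set all heavy variables to FALSE and simplify the formula.
3. For each component of the light graph, find by exhaustive search all weights of assignments that satisfy its remaining clauses.
4. Use dynamic programming to select one such weight for each component, with sum $k$. Return the corresponding assignment, or UNSAT if no selection exists.

### 5.3 Correctness and Time Complexity

**Proposition 5.1.** *Suppose that (a) and (b) hold. If $S$ is the set of true variables of a satisfying assignment and $S$ contains a heavy variable, then $\min(|S|,n-|S|)\ge k_0$.*

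*Proof.* By (a), any $0/1$ vectors $y,z$ with weights $|y|,|z|$ satisfy
$$\big|\,y^{\mathsf T}Az-\mu|y||z|\,\big|\le\sigma\sqrt{|y||z|}, \tag{6}$$
and the same holds for $A'$.

Let $S'\neq\emptyset$ be the set of heavy variables in $S$. By (b), each $x\in S'$ has at least $\lambda/4$ $x$-clauses whose positive variables are all heavy. Each of them contains a variable of $S'$ positively. So (6) gives $\lambda|S'|/4\le\mu|S'|^2+\sigma|S'|$, and hence
$$|S|\ge|S'|\ge\frac\lambda{8\mu}=\frac n{8(d-1)}. \tag{7}$$

Let $z$ be the indicator vector of $S$. An $x$-clause with $x\in S$ contributes at least $1$ to $z^{\mathsf T}Az$ and exactly $d-1$ to $z^{\mathsf T}A\mathbf 1$. An all-negative clause has $j\le d-1$ variables in $S$. It contributes $j(d-j)\ge j$ to $z^{\mathsf T}A'(\mathbf 1-z)$ and $j(d-1)$ to $z^{\mathsf T}A'\mathbf 1$. Thus
$$(d-1)\,z^{\mathsf T}Az\ge z^{\mathsf T}A\mathbf 1,\qquad(d-1)\,z^{\mathsf T}A'(\mathbf 1-z)\ge z^{\mathsf T}A'\mathbf 1 .$$
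By (6), both $m=|S|$ and $m=n-|S|$ satisfy
$$(d-1)(\mu|S|m+\sigma n)\ge\mu|S|n-\sigma n .$$
Dividing by $(d-1)\mu|S|$ and using (7) gives $m\ge k_0$. $\blacksquare$

**Proof of Theorem 2.** By Proposition 5.1, Line 2 discards no solution of weight $k$. After Line 2, every remaining clause lies within one component of the light graph. So every answer is correct.

The norm tests in (a) amount to testing rational matrices for positive semidefiniteness. Line 3 examines at most $n$ assignments per component, and the table in Line 4 has $O(n^2)$ entries. The running time is therefore polynomial, uniformly in $k$.

By Lemmas A.1 and A.2, conditions (a), (b) and (c) hold with high probability. They do not depend on $k$, and $k_0=n/(d-1)-O(n/\sqrt\Delta)$. $\blacksquare$

## 6 Discussions

The construction in Section 3 allows arbitrary signs. The degree lower bound of Theorem 1 therefore holds, for the same $p$ and $k$, however one clause is placed on each edge of the random hypergraph. This includes ordinary random $d$-SAT and vertex cover in random $d$-uniform hypergraphs.

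Atserias and Hakoniemi [2] showed that an SOS refutation with $s$ monomials, of axioms of degree at most $d$ in $n$ Boolean variables, yields one of degree $O(\sqrt{n\log s}+d)$. At Gao's density, the instances in Theorem 1 thus need refutations with $\exp(n/\mathrm{polylog}\,n)$ monomials.

Several questions remain. We do not know whether $\gamma$ and $\gamma'$ can be made to meet, and we have not tried to optimize the exponent $403$. Theorem 1 concerns SOS only, and it would be interesting to derive hardness for all polynomial-time algorithms from a standard assumption. Finally, Gao also considers clauses with at least $d'\ge2$ negated literals at the much larger density $p=c\log n/n^{d-d'}$. Our sparsity argument does not apply there.

## Appendix A - Algorithm 1 Succeeds With High Probability

We use the following result of Lei and Rinaldo [14, Theorem 5.2]. Let $Y$ be the adjacency matrix of a random graph on $N$ vertices with independent edges, each of probability at most $\delta/N$. If $\delta\ge c\log N$ for a constant $c>0$, then $\|Y-\mathbb EY\|\le C\sqrt\delta$ with probability at least $1-1/N$, where $C$ depends only on $c$.

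**Lemma A.1.** *If $K=K(d,c)$ is large enough, then (a) holds with high probability.*

*Proof.* Clearly $\sigma\le\lambda/8$ for large $n$. We treat $A$; the argument for $A'$ is identical.

Order the variables in each clause by index. Write $A=\sum_{i\ne j}X^{ij}$, where $X^{ij}_{xy}$ counts the $x$-clauses with $x$ in position $i$ and $y$ in position $j$. Fix $X=X^{ij}$. Its entries are independent, because each $d$-subset can contribute to only one entry. Each entry is binomial with mean at most $\Delta/n$, so it is at least $l$ with probability at most $(\Delta/n)^l$.

Let $X'=\min(X,1)$ entrywise. Apply the quoted result, with $N=2n$ and $\delta=2\Delta$, to the bipartite graph defined by $X'$. With high probability, $\|X'-\mathbb EX'\|=O(\sqrt\Delta)$.

The probability that $X$ has an entry at least $3$, or two entries at least $2$ in one row or column, is $O(\Delta^4/n)=o(1)$. Otherwise $\|X-X'\|\le1$. The entries of $\mathbb E(X-X')$ lie in $[0,(\Delta/n)^2]$, so this matrix also has norm at most $1$. Summing over $i$ and $j$ gives $\|A-\mathbb EA\|=O(\sqrt\Delta)$.

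Finally, $\mathbb EA=\mu_0(J-I)$ with $\mu_0=\binom{n-2}{d-2}p/(2^d-1)=\mu+O(1/n)$. Hence $\|\mathbb EA-\mu J\|=O(1)$. $\blacksquare$

**Lemma A.2.** *Conditions (b) and (c) hold with high probability.*

*Proof.* Choose a constant integer $m\ge2$ with $m\lambda\ge20\log n$. We first show that, with high probability, no connected family of at most $m$ clauses contains $m$ light variables.

A connected family can be ordered so that each clause after the first meets an earlier one. So the expected number of such families is at most $mn(md\Delta)^m$. Each offers at most $2^{md}$ choices of $m$ variables.

Condition on the presence of a family, and fix $m$ of its variables. Count the clauses on all other $d$-subsets that are $x$-clauses for one of these variables. This is a sum of independent indicators with mean at least $m\lambda-1$. If all $m$ variables are light, the sum is at most $m\lambda/2$. By the Chernoff bound this has probability at most $\exp(-m\lambda/9)$. The total probability is therefore at most
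$$mn\,(2^dmd\Delta)^m\exp(-m\lambda/9)\le n\exp(-m\lambda/10)\le1/n .$$

It follows that every component of the light graph has fewer than $m$ variables, which gives (c). It also follows that the clauses containing any given $x$ contain fewer than $m$ light variables in total. By (a), every entry of $A$ is at most $\mu+\sigma$. So at most $m(\mu+\sigma)=O(\sqrt\Delta)$ of the $x$-clauses contain a light variable positively. This is at most $\lambda/4$ for large $n$, which gives (b). $\blacksquare$
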